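# Limits of Modularity in Synchronous Observer Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronous observers are modular: once a lift and a cost function are fixed, sensor updates that never increase the cost may be combined freely. This paper asks how many sensors one lift and cost can serve. We consider the kinematics of a compact connected Lie group $\mathbf K$ acting faithfully and transitively on a manifold of dimension $n\ge2$. The observer state must remain in a compact set, and the observer must converge from a fixed sublevel set of the cost under every sufficiently exciting schedule. For real-analytic lifts and costs, the least dimension that serves all polynomial sensors of degree $k$ is of order $k^n$. Below our lower bound, almost every such sensor can stall the observer, whichever update is used. No design whose error is a Lie group action serves all polynomial sensors, even with a non-analytic smooth cost. For general lifts analyticity is essential: with smooth errors and possibly discontinuous updates, the least dimension that serves every continuous sensor is exactly $\dim\mathbf K+1$.

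## 1 Introduction

A system and an observer are synchronous if their error is constant whenever no correction is applied [2]. This property underlies almost globally convergent observers for attitude [3, 4] and inertial navigation [5]. Van Goor and Mahony [1] proved that a controllable system has a synchronous lift exactly when it comes from a Lie group action. They also showed that synchrony makes design modular [1, Thm. 6.3]. One fixes a lift and a cost, finds for each sensor separately an update that never increases the cost, and applies these updates in any order. The identity map is always such an update, so the theorem leaves open whether a useful one exists. The classical gradient construction uses sensors that are compatible with the symmetry [6].

The closest earlier obstructions concern convexity. Fejér [7] observed that a point of Euclidean space can be moved closer to every point of a compact set only if it lies outside the convex hull. Sanfelice and Praly [8] showed that an observer with infinite gain margin that never increases a Riemannian distance requires geodesically convex output level sets. In both results the observer state is the estimate and the cost is a distance. A synchronous lift may have any number of further states that reshape the cost, and such states can overcome non-convexity. We know of no earlier bound on how many are needed.

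In this paper we determine that number, up to a constant factor, for kinematics on a compact homogeneous space of dimension $n\ge2$ with compact symmetry group $\mathbf K$. A *design* is a lift and a cost together with a compact operating set. It *supports* a sensor if some update that never increases the cost converges from a fixed sublevel set under all sufficiently exciting schedules. Let $d_k$, which is of order $k^n$, be the dimension of the space of polynomial sensors of degree at most $k$. We prove the following.

1. The least dimension $N(k)$ of an analytic design that supports all these sensors satisfies
$$\tfrac12(d_k-1)\;\le\;N(k)\;\le\;\dim\mathbf K+d_{2k}.\tag{1}$$
The lower bound is the main result (Theorem 5.1). It allows arbitrary updates, and below it almost every sensor is unsupported. The upper bound uses smooth correction terms (Theorem 6.1).
2. No design in the Lie group architecture of [1, Def. 6.1] supports all polynomial sensors, for any group and any smooth cost (Theorem 5.2).
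3. If smooth errors and discontinuous updates are allowed, the least dimension that supports every continuous sensor is $\dim\mathbf K+1$ (Theorem 6.3).

The lower bound adapts the dimension count behind the sampling theorems of Aeyels [9] and Sontag [10]. The analytic construction stores a discounted sum of squared residuals, as in minimum-energy estimation [11], and selects corrections by Artstein's partition of unity argument [12].

Section 2 collects preliminaries and Section 3 defines designs and support. Section 4 constructs observer states at which no update can change the cost. Section 5 proves the lower bounds, Section 6 gives the constructions, and Section 7 presents three examples on the sphere.

## 2 Preliminaries

### 2.1 Systems and sensors

Let $\mathbf K$ be a compact connected Lie group with Lie algebra $\mathfrak k$. It acts faithfully and transitively on the right on a manifold $\mathcal M$ of dimension $n\ge2$, and we write the action as $\xi Q$. We realise $\mathcal M$ as an orbit of an orthogonal representation, which is always possible, and use the induced Riemannian metric. The norm on $C^1(\mathcal M)$ is $\|W\|=\max|W|+\max|\nabla W|$.

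The system is $\dot\xi=f_v(\xi)$, where $f_v$ is the fundamental vector field of $v\in\mathfrak k$. Its solution from $\xi$ is $\xi Q(t)$, where $\dot Q=Qv$ and $Q(0)=I$. We call $Q(t)$ the *pose*. The input can steer the pose through any prescribed sequence.

Let $\mathcal P_k$, for $k\ge1$, be the space of restrictions to $\mathcal M$ of polynomials of degree at most $k$, and put $d_k=\dim\mathcal P_k$. The orbit $\mathcal M$ is an irreducible real algebraic set, so $d_k$ is eventually a polynomial in $k$ of degree $n$. For the sphere $\mathrm S^2$ one has $d_k=(k+1)^2$.

A *sensor* is a continuous map $h:\mathcal M\to\mathbb R^q$. A smooth scalar sensor is *observable* if, for all $\xi\ne\zeta$, the function $Q\mapsto h(\xi Q)-h(\zeta Q)$ has no zero of infinite order.

**Lemma 2.1.** *Almost every $h\in\mathcal P_k$ is observable.*

*Proof.* Let $h_0\in\mathcal P_k$ represent evaluation at one point in the $L^2$ inner product. Its translates represent evaluation at all points, so some $d_k$ of them form a basis. The determinant of the same translates of $h$ is therefore a nonzero polynomial in $h$. Where it does not vanish, the translates of $h$ separate points. Then $h(\xi Q)-h(\zeta Q)$ is a nonzero analytic function on the connected group $\mathbf K$. ∎

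### 2.2 Synchronous lifts

Following [1], an *error function* is a smooth map $e:\mathcal G\times\mathcal M\to\mathcal M$ such that each $e_X=e(X,\cdot)$ is a diffeomorphism and each map $X\mapsto e_X^{-1}(\zeta)$ is a surjective submersion. An input-affine system $f^\dagger$ on $\mathcal G$ is a *synchronous lift* if
$$\mathrm D_Xe(X,\xi)[f^\dagger_v(X)]+\mathrm D_\xi e(X,\xi)[f_v(\xi)]=0.\tag{2}$$
For a fixed origin $\mathring\xi\in\mathcal M$, the estimate is $e_X^{-1}(\mathring\xi)$.

### 2.3 Analytic families

We use three classical results.

- **Noether property** [13, Ch. 5]. An increasing sequence of coherent ideal sheaves on a complex manifold is locally stationary.
- **Principalisation** [14]. Consider a nonzero ideal generated by finitely many real-analytic functions near a point. Some neighbourhood of the point is the image of a proper analytic map, from a manifold of the same dimension, under which the ideal pulls back to one that is locally generated by a monomial.
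- **Bertini's theorem** [15, Prop. 18.10]. Suppose an irreducible complex projective variety of dimension at least two lies in no hyperplane. Then its general hyperplane section is irreducible and spans the hyperplane.

The following form of the counting argument in [9, 10] will be used twice.

**Lemma 2.2.** *Let $F:Z\times A\to\mathbb R$ be a smooth function on a product of manifolds, and suppose no $F(z,\cdot)$ has a zero of infinite order. If $m>\dim Z$, then for almost every $(a_1,\dots,a_m)\in A^m$ no $F(z,\cdot)$ vanishes at all the $a_j$.*

*Proof.* At each zero $a_j$, some coordinate derivative $\partial_a^{\alpha_j}F$ vanishes and has nonzero gradient in $a$. The set of all $(z,a_1,\dots,a_m)$ with $F(z,a_j)=0$ for every $j$ is thus covered by countably many submanifolds of codimension $m$. They have smaller dimension than $A^m$, so their projections are null. ∎

## 3 Modular Designs

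This section separates the part of an observer that is fixed in advance from the part that is chosen for each sensor.

**Definition 3.1 (Design).** A *design* consists of a synchronous lift $(\mathcal G,e,f^\dagger)$, a smooth cost $\mathcal L:\mathcal M\to[0,\infty)$ vanishing exactly at $\mathring\xi$, and a nonempty compact set $\mathcal C\subset\mathcal G$ invariant under $f^\dagger$. Its *dimension* is $\dim\mathcal G$. It is *analytic* if $\mathcal G$, $e$ and $\mathcal L$ are real-analytic. It is a *group design* if $\mathcal G$ is a Lie group and $e(X,\xi)=\phi(X^{-1},\xi)$ for a transitive right action $\phi$.

Compactness ensures that the estimation error tends to zero whenever the cost does. Without it, a lift could lower the cost by contracting $e$ towards the origin, using no measurements. We write
$$V_X=\mathcal L\circ e_X,\qquad \mathcal V=\{V_X:X\in\mathcal C\}.$$

**Definition 3.2 (Update).** An *update* for a sensor $h$ is a family of maps $\Gamma_y:\mathcal C\to\mathcal C$, $y\in h(\mathcal M)$, such that
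$$V_{\Gamma_y(X)}\le V_X\quad\text{on }h^{-1}(y).\tag{3}$$

Condition (3) is the hypothesis of [1, Thm. 6.3], imposed on $\mathcal C$. We do not require $\Gamma_y$ to be continuous or invertible.

A *schedule* consists of an input, sampling times $t_1<t_2<\cdots$, and sensors $h_j$ drawn from a finite list. The observer follows $f^\dagger$ between sampling times and applies the update for $h_j$ at $t_j$. The $j$th *sample* is the pair $(h_j,Q_j)$, where $Q_j=Q(t_j)$. Its *consistency set* for the initial state $\xi$ is
$$S_j(\xi)=\{\zeta:h_j(\zeta Q_j)=h_j(\xi Q_j)\}.$$

**Definition 3.3 (Excitation).** A finite list of samples is *$\nu$-separating* if, for every $\xi$ and every set $F\not\ni\xi$ of at most $\nu$ points, some sample has consistency set disjoint from $F$. A schedule is *$\nu$-exciting*, with window $T$, if every list of $T$ consecutive samples is $\nu$-separating, as is every limit of such lists.

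For $\nu=1$ this says that each window determines the state.

**Definition 3.4 (Support).** A design *supports* $h$ if there are an update, an integer $\nu$ and a number $c>0$ with the following property. For every $\nu$-exciting schedule that uses only $h$, every $X\in\mathcal C$, and almost every $\xi$ with $V_X(\xi)<c$, the cost along the trajectory from $(X,\xi)$ tends to zero.

It is convenient to refer all costs to the initial time. By synchrony, $V_{X(t)}(\zeta Q(t))$ is constant between samples for every $\zeta$. Since $\mathcal C$ is invariant, it follows that $\mathcal V$ is invariant under translation by $\mathbf K$. Put $V_0=V_{X(0)}$ and $V_j(\zeta)=V_{X(t_j^+)}(\zeta Q_j)$. Then
$$V_j\in\mathcal V,\qquad V_j\le V_{j-1}\ \text{ on }S_j(\xi),\tag{4}$$
and the cost after $j$ updates is $V_j(\xi)$. Our lower bounds use no property of the updates other than (4). They therefore also cover updates that depend on the whole measurement history.

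## 4 Stalled States

The directions in which an update can change the cost function lie in
$$\mathcal D=\operatorname{closure}\left\{\frac{V-V'}{\|V-V'\|}:V,V'\in\mathcal V,\ V\ne V'\right\}\subset C^1(\mathcal M).$$

**Definition 4.1.** A design is *tame* if $\mathcal D$ is compact. A finite subset of $\mathcal M$ is *determining* if no element of $\mathcal D$ vanishes at all its points.

For a tame design, compactness has two consequences. Any subset of $\mathcal M$ on which no element of $\mathcal D$ vanishes identically, such as $\mathcal M$ itself, contains a determining set. A small perturbation of a determining set is also determining.

**Lemma 4.2.** *An analytic design of dimension $N$ is tame, and the elements of $\mathcal D$ are analytic. If $m\ge2N+1$, almost every $m$-tuple of points is determining.*

*Proof.* For $x=(X,X')\in\mathcal G^2$ put $W(x,\xi)=V_X(\xi)-V_{X'}(\xi)$. Fix a point of $\mathcal C^2$ near which $W$ is not identically zero, and a dense sequence $(\zeta_i)$ in $\mathcal M$. Since $\mathcal M$ is compact, the functions $W(\cdot,\zeta_i)$ extend to a common complex neighbourhood of the point. By the Noether property, finitely many of them generate, on a smaller neighbourhood, the ideal generated by all. Let $\pi$ principalise this ideal.

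In a chart on the domain of $\pi$, the ideal is generated by a monomial $\mu(z)$. Divisibility by $\mu$ means that certain $z$-derivatives vanish on coordinate hyperplanes. This holds for $W(\pi(z),\zeta_i)$ for every $i$, and hence by continuity for $W(\pi(z),\xi)$ for every $\xi$. Therefore
$$W(\pi(z),\xi)=\mu(z)F(z,\xi)$$
with $F$ analytic. The functions $F(\cdot,\zeta_i)$ generate the unit ideal, so $F(z,\cdot)\not\equiv0$ for every $z$.

Since $\mathcal C^2$ is compact and the maps $\pi$ are proper, finitely many compact subsets of such charts account for all nonzero differences. Thus $\mathcal D$ is contained in finitely many compact families $\pm F(z,\cdot)/\|F(z,\cdot)\|$. Each chart has dimension $2N$, so Lemma 2.2 gives the last claim. ∎

**Lemma 4.3.** *Every group design is tame, as is every design of dimension at most $\dim\mathbf K$.*

*Proof.* Suppose first that $\mathcal V$ is the image of a compact subset of a manifold $Y$ under an injective immersion $\iota:Y\to C^1(\mathcal M)$. Given pairs $x_i\ne x_i'$ in that subset, pass to a subsequence along which both converge. If the limits differ, the normalised differences converge. If they agree, we may assume in a chart that $(x_i-x_i')/|x_i-x_i'|\to w$. The normalised differences then converge to $\mathrm D\iota[w]/\|\mathrm D\iota[w]\|$. Hence the design is tame.

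For a group design, let $\mathbf H$ be the closed subgroup preserving $\mathcal L$. The map $X\mapsto V_X$ induces an injection of $Y=\mathbf H\backslash\mathcal G$. It is an immersion, because a fundamental vector field that annihilates $\mathcal L$ generates a subgroup of $\mathbf H$.

For any design, (2) and faithfulness show that the affine map $v\mapsto f_v^\dagger(X)$ is injective. If $\dim\mathcal G\le\dim\mathbf K$, it is bijective, so every smooth curve in $\mathcal G$ is a trajectory of the lift. On each component of $\mathcal G$, the functions $V_X$ are then translates of one another. Since $\mathcal C$ meets finitely many components, $\mathcal V$ is a finite union of $\mathbf K$-orbits. Take $Y$ to be the disjoint union of the distinct orbits. ∎

The next theorem gives a cost function that cannot be changed at all when the consistency set passes near a determining set.

**Theorem 4.4.** *Let $\{\xi_1,\dots,\xi_m\}$ be determining for a tame design, and let $c>0$. There exist $V^*\in\mathcal V$ and $\rho>0$, with $V^*(\xi_1)<c$, such that the following holds. If $S\subset\mathcal M$ meets every ball $B(\xi_j,\rho)$, and $V\in\mathcal V$ satisfies $V\le V^*$ on $S$, then $V=V^*$.*

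*Proof.* Choose positive weights $\lambda_j$ with sum one, and let $V^*$ minimise $\sum_j\lambda_jV(\xi_j)$ over the compact set $\mathcal V$. By translation invariance, some element of $\mathcal V$ vanishes at $\xi_1$. Hence $\lambda_1V^*(\xi_1)\le(1-\lambda_1)\max\mathcal L$, and $V^*(\xi_1)<c$ if $\lambda_1$ is close enough to one. Put
$$\kappa=\min_{W\in\mathcal D}\max_j|W(\xi_j)|>0,\qquad \lambda=\min_j\lambda_j,\qquad \rho=\kappa\lambda/2.$$

Suppose $V\ne V^*$, and let $W=(V-V^*)/\|V-V^*\|$. This function is $1$-Lipschitz and nonpositive on $S$, so $W(\xi_j)\le\rho$ for every $j$. Minimality gives $\sum_j\lambda_jW(\xi_j)\ge0$, and hence $\lambda_jW(\xi_j)\ge-\rho$ for every $j$. Thus $\max_j|W(\xi_j)|\le\rho/\lambda<\kappa$, a contradiction. ∎

**Lemma 4.5.** *Consider a tame design and an observable sensor $h$. Suppose one level set of $h$ contains a determining set of points at which $\mathrm Dh\ne0$. For every $\nu$ and $c>0$ there are*

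- *a periodic $\nu$-exciting schedule with window $T=(\nu+1)n+1$,*
- *an initial observer state in $\mathcal C$, and*
- *a nonempty open set of initial system states,*

*for which the cost keeps a constant value in $(0,c)$ under every update. In particular, the design does not support $h$.*

*Proof.* Take $V^*$ and $\rho$ from Theorem 4.4. The function $h-h(\xi_1)$ takes both signs in each connected ball $B(\xi_j,\rho)$. This persists for $\zeta\mapsto h(\zeta Q)-h(\xi Q)$ when $Q$ lies in a neighbourhood $U$ of $I$ and $\xi$ lies in a neighbourhood $B$ of $\xi_1$. All the corresponding consistency sets therefore meet every ball.

Apply Lemma 2.2 to
$$Q\longmapsto\prod_{i=1}^{\nu}\big(h(\xi Q)-h(\zeta_iQ)\big),\qquad \zeta_i\ne\xi.$$
This family has $(\nu+1)n$ parameters, so almost every list of $T$ poses is $\nu$-separating. Choose such a list in $U$ and repeat it periodically.

Start the observer with $V_0=V^*$. For $\xi\in B$, induction using (4) and Theorem 4.4 gives $V_j=V^*$ for all $j$. Finally, shrink $B$ so that $V^*<c$ on it, and remove the unique zero of $V^*$. ∎

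## 5 Lower Bounds

A family of $d_k$ independent functions has a member that vanishes at any $d_k-1$ prescribed points. An analytic design of dimension $N$ can be stalled by $2N+1$ points. Comparing these counts gives the main result.

**Theorem 5.1.** *Consider an analytic design of dimension $N$. If $d_k\ge2N+2$, then almost every $h\in\mathcal P_k$ satisfies the hypotheses of Lemma 4.5. In particular, almost every $h\in\mathcal P_k$ is observable and is not supported.*

*Proof.* Put $m=d_k-1$. Let $\mathcal I$ be the set of $(p,\xi_1,\dots,\xi_m)\in\mathcal P_k\times\mathcal M^m$ such that $p(\xi_j)=0$ and $\mathrm Dp(\xi_j)\ne0$ for all $j$, and such that the evaluations at the $\xi_j$ are linearly independent on $\mathcal P_k$.

The set $\mathcal I$ is a manifold. Its projection to $\mathcal P_k$ is a submersion because the zeros are regular. Its projection to $\mathcal M^m$ is a submersion because the evaluations are independent. By Lemma 4.2, the elements of $\mathcal I$ whose tuple is not determining form a null set. By Fubini's theorem, almost every nonempty fibre over $\mathcal P_k$ contains a determining tuple.

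We next show that the fibre is nonempty for almost every $p$ that takes both signs. Evaluation embeds $\mathcal M$ in the projective space of $\mathcal P_k^*\otimes\mathbb C$. Its Zariski closure is irreducible, has dimension $n\ge2$, and lies in no hyperplane. For almost every $p$, zero is a regular value and the section $\{p=0\}$ satisfies the conclusion of Bertini's theorem. The zero set of $p$ in $\mathcal M$ is then a real manifold of dimension $n-1$, so it is Zariski dense in this irreducible section. It therefore spans the hyperplane, and contains $m$ points with independent evaluations.

Thus almost every $p$ that takes both signs has a determining set of regular zeros. Since $\mathcal P_k$ contains the constants, Fubini's theorem shows that for almost every $h$ some $p=h-y$ has this property. Lemma 2.1 completes the proof. ∎

For group designs, an obstruction remains without analyticity.

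**Theorem 5.2.** *Consider a group design, or any design of dimension at most $\dim\mathbf K$. There is an observable polynomial sensor that it does not support.*

*Proof.* The design is tame by Lemma 4.3, so it has a determining set. By Hermite interpolation, some polynomial $p\in\mathcal P_k$ has a regular zero at each of its points. Every $h\in\mathcal P_k$ close to $p$ has regular zeros close to those points, and these zeros are still determining. Choose such an $h$ to be observable by Lemma 2.1, and apply Lemma 4.5. ∎

## 6 Constructive Observer Designs

Fix an analytic cost $\mathcal L$ with finitely many critical points. For example, take the squared distance to a generic point of the ambient space, minus its minimum, and let $\mathring\xi$ be the minimiser. In this section $\nu$ is the number of critical points and $c_1$ is the least positive critical value. On a unit sphere, $\mathcal L(\xi)=1-\mathring\xi^\top\xi$ has $\nu=2$, and $\mathcal L<c_1$ everywhere except at $-\mathring\xi$.

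Let $\mathfrak F^s$ be the flow of $\nabla\mathcal L$. Choose $\eta>0$ so that $\zeta\mapsto\mathfrak F^{w(\zeta)}(\zeta)$ is a diffeomorphism for every smooth $w$ with $\|w\|<2\eta$. All three constructions use an error of the form
$$e(X,\xi)=\mathfrak F^{u(\xi)}(\xi R^{-1}),\qquad \dot R=Rv,\qquad \dot u=-\mathrm Du[f_v],\tag{5}$$
where $X$ determines $R\in\mathbf K$ and a function $u$ with $\|u\|<2\eta$.

Both $\xi R^{-1}$ and $u(\xi)$ are constant along trajectories, so (5) is synchronous. Each $e_X$ is a diffeomorphism by the choice of $\eta$. The lift moves $e_X^{-1}(\zeta)$ along $f_v$, so $X\mapsto e_X^{-1}(\zeta)$ is a surjective submersion.

The function $u$ raises the cost of states that past measurements have excluded. Lowering it again compensates for the increases caused by moving $R$.

### 6.1 Analytic designs

**Theorem 6.1.** *There is an analytic design of dimension $\dim\mathbf K+d_{2k}$ with the following property. Every sensor with components in $\mathcal P_k$ has an update given by the flow of a smooth correction term. Under any $\nu$-exciting schedule of such sensors, the cost converges to a critical value of $\mathcal L$. In particular, it converges to zero if it starts below $c_1$.*

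*Proof.* Use (5) with
$$\mathcal G=\mathbf K\times\{u\in\mathcal P_{2k}:\|u\|<2\eta\},\qquad \mathcal C=\{(R,u):u\ge0,\ \|u\|\le\eta\}.$$
For a sensor $h$, put $r_y=\gamma|h-y|^2$, where $\gamma>0$ is chosen so that $\|r_y\|\le\eta$ for all $y\in h(\mathcal M)$. The update is the time-one flow of
$$R'=\Delta(X,y)R,\qquad u'=r_y-u,$$
with $\Delta(X,y)\in\mathfrak k$ chosen below. This flow preserves $\mathcal C$ by convexity. For $\xi\in h^{-1}(y)$, the derivative of $V_X(\xi)$ along it is
$$A_X(\xi)[\Delta]-\sigma_X(\xi),\qquad \sigma_X(\xi)=|\nabla\mathcal L(e(X,\xi))|^2u(\xi).\tag{6}$$
Here $A_X(\xi)$ is the derivative with respect to $R$. By transitivity, it is nonzero whenever $e(X,\xi)$ is not critical. Note that $e(X,\xi)$ is critical exactly when $\xi R^{-1}$ is.

*Choice of the correction.* For fixed $\Delta$, the set of $(X,y)$ for which (6) is negative on all of $h^{-1}(y)$ is open, since $\mathcal M$ is compact. Let $\mathcal O$ be the union of these sets. Write $\mathcal O$ as a countable union of sets $\{\chi_i>0\}$, where $\chi_i\ge0$ is smooth and compactly supported, and a constant $\Delta_i$ works on $\{\chi_i>0\}$. Scale the $\chi_i$ so that $\sum_i\chi_i\le1$ and $\Delta=\sum_i\chi_i\Delta_i$ is smooth. Then (6) equals
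$$\sum_i\chi_i\big(A_X[\Delta_i]-\sigma_X\big)-\Big(1-\sum_i\chi_i\Big)\sigma_X.$$
For $X\in\mathcal C$ this is nonpositive, which proves (3). It is negative when $(X,y)\in\mathcal O$, and $\Delta=0$ otherwise.

*Convergence.* The cost decreases to a limit $\ell$. Suppose $\ell$ is not a critical value. Choose a sequence of sampling times along which the observer state, the pose and the next $2T$ samples converge. By continuity, the limit is a run of $2T$ updates with constant cost $\ell$, in which any $T$ consecutive samples are $\nu$-separating. This run never meets $\mathcal O$, so $R$ is never corrected. The $\nu$ states with critical error therefore move with the system, and none is the true state $\xi$.

Each update adds a positive multiple of $r_y$ to a positive multiple of $u$. After the first $T$ samples, $u$ is thus positive away from $\xi$. One of the next $T$ samples has a level set $h^{-1}(y)$ that contains no state with critical error. At that sample, $\sigma_X>0$ on $h^{-1}(y)\setminus\{\xi\}$.

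Choose $\Delta_0$ with $A_X(\xi)[\Delta_0]<0$. This inequality holds on a neighbourhood of $\xi$, and $\sigma_X$ has a positive lower bound on the rest of $h^{-1}(y)$. A small positive multiple of $\Delta_0$ therefore makes (6) negative on the whole level set. Hence the run meets $\mathcal O$, a contradiction. ∎

Theorems 5.1 and 6.1 prove (1). For a fixed window, the growth with $k$ disappears if the design is tailored to one sensor.

**Theorem 6.2.** *Let $h$ be an analytic scalar sensor and let $T\ge1$. There is an analytic design of dimension $\dim\mathbf K+T(\dim\mathbf K+2)$ with a smooth update for $h$. Under every $\nu$-exciting schedule for $h$ with window $T$, its cost tends to zero if it starts below $c_1$.*

*Proof.* Store $R$ and $T$ triples $(P_i,y_i,a_i)\in\mathbf K\times\mathbb R^2$. The lift has $\dot P_i=P_iv$ and keeps $y_i$ and $a_i$ constant. Use (5) with
$$u(\xi)=\gamma\sum_{i=1}^Ta_i\big(h(\xi P_i^{-1})-y_i\big)^2.$$
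Define $\mathcal C$ by $y_i\in h(\mathcal M)$ and $a_i\in[0,1]$. Choose $\gamma>0$ so that $\|u\|\le\eta$ on $\mathcal C$, and let $\mathcal G$ be the open set where $\|u\|<2\eta$.

The update first follows $R'=\Delta R$, $a_i'=-a_i$ for unit time. Formula (6) still holds, and $\Delta$ is chosen as before. The update then discards the oldest triple and inserts $(I,y,1)$, which does not increase $u$ on $h^{-1}(y)$. After any $T$ consecutive samples, $u$ is positive away from the true state. The convergence argument of Theorem 6.1 now applies unchanged. ∎

On $\mathrm S^2$, consider the $2$-exciting schedules with window $7$, which is the window in Lemma 4.5. Each polynomial sensor has its own convergent analytic design with $38$ states. One analytic design that is convergent for every sensor in $\mathcal P_k$, on those same schedules, needs at least $k(k+2)/2$ states.

### 6.2 A smooth design with one extra state

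A smooth curve of functions can pass through countably many prescribed shapes if their amplitudes decay fast enough. This allows a design that is not tame.

**Theorem 6.3.** *There is a smooth design of dimension $\dim\mathbf K+1$ in which every continuous sensor has a possibly discontinuous update with the following property. Under any $\nu$-exciting schedule, the cost tends to zero if it starts below $c_1$. No design of smaller dimension supports every continuous sensor.*

*Proof.* The last claim follows from Theorem 5.2.

*The design.* Choose smooth functions $\beta_b\ge0$, $b\ge1$, such that the sets $O_b=\{\beta_b>0\}$ form a base for the topology of $\mathcal M$. A *label* is a triple $(i,j,A)$ with $1\le j\le i$ and $A\subset\{1,\dots,i\}$. We call $i$ its *stage*. Assign to the labels pairwise disjoint arcs of $\mathrm S^1$. In each arc choose a point $s(i,j,A)$ and a nonnegative bump function $\chi_{i,j,A}$, supported in the arc and equal to one at that point. Put
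$$w_s=\sum_{(i,j,A)}\varepsilon_i\,\chi_{i,j,A}(s)\sum_{b\in A}\beta_b.$$
Each stage has finitely many labels. We can therefore choose positive $\varepsilon_i\to0$ so that the series converges in $C^\infty(\mathrm S^1\times\mathcal M)$ and $\|w_s\|\le\eta$. Use (5) on $\mathcal G=\mathcal C=\mathbf K\times\mathrm S^1$, with $u(\xi)=w_s(\xi R^{-1})$ and $\dot s=0$.

*The update.* If $s$ is not one of the chosen points, replace it by $s(1,1,\emptyset)$. If $s=s(i,j,A)$, put $S=h^{-1}(y)R^{-1}$ and apply the first rule that is available.

1. If some $\tilde R$ satisfies $\mathcal L(\xi\tilde R^{-1})\le V_X(\xi)-\varepsilon_i/i$ on $h^{-1}(y)$, move to $(\tilde R,s(1,1,\emptyset))$.
2. If $j<i$, increase $j$ by one and add to $A$ every $b\le i$ with $O_b\cap S=\emptyset$.
3. Replace $s$ by $s(i+1,1,\emptyset)$.

Rule 2 leaves the cost unchanged on $h^{-1}(y)$, and resetting $w_s$ to zero never raises it. Hence (3) holds.

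*Convergence.* Suppose the cost starts at $c_0<c_1$ and has limit $\ell>0$. We claim that there is $i_0$ such that every stage $i\ge i_0$ entered by an update ends in Rule 1. Given the claim, Rule 1 is applied infinitely often at stages $i\le i_0$. Each such application lowers the cost by at least $\min_{i\le i_0}\varepsilon_i/i$, which is impossible.

During a stage, $z=\xi R^{-1}$ is constant. The stage begins with $w_s=0$, so $z$ lies in the compact set $\{\ell\le\mathcal L\le c_0\}$, which contains no critical point. Hence there is $a>0$, independent of $z$, and a unit vector $\Delta_z\in\mathfrak k$ such that
$$\mathrm D\mathcal L[f_{\Delta_z}]\le-a\quad\text{on }B(z,a).$$
There is also $\theta>0$ with the following property. For any $\nu$ points outside $B(z,a)$, every window within the stage has a sample whose set $S$ stays at distance greater than $\theta$ from them. Otherwise compactness would give a limit of windows that is not $\nu$-separating.

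Fix a finite cover of $\mathcal M$ by sets $O_b$ of diameter less than $\theta$. Let $i$ exceed their indices and $2T$, and suppose that Rule 1 is never applied in stage $i$. After $T$ samples, $A$ contains every member of the cover that meets the complement of $B(z,a)$. Thus $w_s\ge\mu\varepsilon_i$ on that complement, with $\mu>0$ independent of $i$ and $z$.

The critical points lie outside $B(z,a)$. At one of the next $T$ samples, $S$ therefore stays at distance greater than $\theta$ from them. For large $i$, at this sample,
$$\mathcal L(\mathfrak F^{w_s(\zeta)}(\zeta))\ge\mathcal L(\zeta)+\mu'\varepsilon_i\quad\text{on }S\setminus B(z,a),$$
where $\mu'>0$ is independent of $i$ and $z$. The left side is at least $\mathcal L(\zeta)$ everywhere.

Let $C$ bound $|\mathrm D\mathcal L[f_\Delta]|$ for unit $\Delta$. Put $t=\mu'\varepsilon_i/(2C)$ and $\tilde R=\exp(-t\Delta_z)R$. Replacing $\zeta$ by $\zeta\exp(t\Delta_z)$ raises $\mathcal L$ by at most $\mu'\varepsilon_i/2$. For large $i$, it lowers $\mathcal L$ by at least $at/2$ on $B(z,a)$. The net decrease on all of $S$ is at least a fixed multiple of $\varepsilon_i$, which exceeds $\varepsilon_i/i$ for large $i$. So Rule 1 is available, and this contradiction proves the claim. ∎

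## 7 Examples

All three examples use the rotating bearing of [1, §7.1], with $\mathcal M=\mathrm S^2$ and $\mathbf K=\mathbf{SO}(3)$.

### 7.1 A single-axis sensor

Let $h(\xi)=\xi_3$, and take the usual design on $\mathbf{SO}(3)$, whose cost is $V(\zeta)=1-\hat\xi^\top\zeta$. Referred to the initial time, a sample reads $y=b^\top\xi$ for a unit axis $b$. Condition (3) requires the new estimate $\hat\xi^+$ to satisfy
$$(\hat\xi^+-\hat\xi)^\top\zeta\ge0$$
on the circle $b^\top\zeta=y$, and hence on its convex hull. If $b^\top\hat\xi>y>0$, that hull contains a positive multiple of $\hat\xi$, which forces $\hat\xi^+=\hat\xi$.

An error of $45^\circ$ is therefore never corrected while the axis stays within $15^\circ$ of the estimate, although three independent axes determine $\xi$. Theorem 6.1 gives a design with $12$ states that converges under every $2$-exciting schedule, unless the initial estimate is antipodal to the state.

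Larger symmetry groups offer limited help. A Lie group acting faithfully and transitively on $\mathrm S^2$ has dimension at most $8$ [16]. If it contains the rotations, its action is analytic in the standard structure. Since $d_4=25\ge18$, Theorem 5.1, applied to the faithful quotient, shows that each group design with an analytic cost fails to support almost every sensor in $\mathcal P_4$.

### 7.2 An interferometric sensor

Let $h(\xi)=\sin(\omega\xi_3)$, which models a phase comparison between two antennas with separation proportional to $\omega>0$. This sensor is observable. Indeed, suppose $\sin(\omega b^\top\xi)=\sin(\omega b^\top\zeta)$ for all unit $b$. Taking $b\perp\xi$ gives $\zeta=\pm\xi$, and oddness excludes $\zeta=-\xi$.

Fix any tame design, and take $V^*$ and $\rho$ from Theorem 4.4. Every level set of $h$ contains parallels whose heights are $2\pi/\omega$ apart. For large $\omega$, every consistency set thus meets every ball of radius $\rho$. An observer started at $V^*$ then never corrects its estimate, for any input, any sampling times and any true state.

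### 7.3 A sensor with no analytic design

Let $\beta(x)=e^{-1/x}$ for $x>0$ and $\beta(x)=0$ otherwise, and put
$$h(\xi)=\xi_3-\varepsilon\beta(\xi_1).$$
For $\varepsilon=0$, the function $h$ and its first derivatives along the fields $f_v$ embed $\mathrm S^2$. This persists for small $\varepsilon>0$, so $h$ is observable. Zero also remains a regular value.

Suppose a nonzero analytic function $W$ vanishes on $h^{-1}(0)$. In the coordinates $(x,z)=(\xi_1,\xi_3)$ near $(0,1,0)$, write $W=z^jW_1$ with $W_1(x,0)\not\equiv0$. Then $W_1(x,\varepsilon\beta(x))=0$ for small $x>0$. It follows that $W_1(x,0)=O(\beta(x))$ as $x\downarrow0$, which contradicts analyticity.

By Lemma 4.2, the level set $h^{-1}(0)$ contains a determining set for every analytic design. By Lemma 4.5, no analytic design of any dimension supports this one sensor.

## 8 Conclusion

For kinematics on compact homogeneous spaces with bounded observer states, we have determined how far the modularity of synchronous observers extends. No group design supports all polynomial sensors. An analytic design supports those of degree $k$ only with order $k^n$ states, and that many suffice. A smooth design with discontinuous updates supports every continuous sensor with one state beyond the symmetry group. Our constructions give asymptotic convergence without a rate. The sharp constant in (1), the least dimension of a smooth design with continuous updates, and the case of non-compact kinematics remain open.
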